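# Monitoring network changes of arbitrary shape through degrees, edges and co-degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

A network can be monitored through its degrees or through its edges, and the better choice depends on the shape of the change. We study how soon a change of any given shape can be detected. An undirected network on $N$ nodes is observed sequentially. After an unknown time, its mean edge weights follow an arbitrary signed path, abrupt or gradual, which is known up to a relabelling of the nodes. We give an explicit index of this path: the maximum of five terms computed from its degrees, edges and co-degrees. Under Gaussian noise with well-conditioned covariance, no procedure detects the change reliably while the index is below a small multiple of the noise level. Under stationary sub-Gaussian linear noise, a scan of quadratic statistics detects it once the index exceeds the noise level by one logarithmic factor. The scan needs a pre-change history twice as long as the delay, and in general has exponential cost. The lower bound rests on a new moment inequality, with a universal constant, for the overlap of a weighted graph with a randomly relabelled copy of itself. For abrupt changes, and up to the same logarithm, we also find the optimal delay when the signs are unknown, show that an unknown shape costs a factor $N^{1/3}$ in the worst case, and extend the delay formulas to dense binary networks.

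**Keywords:** Change point, network, detection delay, planted subgraph, random permutation

## 1 Introduction

Networks of messages, trades and exposures are recorded as they evolve, and their supervisors need early warning of structural shifts. Such shifts take many shapes. A node may strengthen all its links, or strengthen some and weaken others. A group may tighten, or a disturbance may spread. Chen, Okhrin and Wang (2021) propose two monitoring schemes for these data, one based on degrees and one on edges. In their simulations, the ranking of the schemes depends on how many nodes take part, how many edges move, and whether the shifts cancel. This raises two questions. How soon can a change of a given shape be detected by any method? And does a fixed list of network summaries suffice, or does each new shape call for new ones?

Sequential change detection goes back to Page (1954). Its high-dimensional theory, online and offline, mostly concerns the worst case over a class of changes. Examples are sparse vectors (Wang and Samworth, 2018; Liu et al., 2021; Chen, Wang and Samworth, 2022) and network changes of given norm or rank (Wang et al., 2021; Yu et al., 2021). Such rates do not separate two changes of equal norm, sparsity and rank, whose optimal delays may differ by a power of the network size.

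Individual shapes are studied in combinatorial testing (Addario-Berry et al., 2010; Choi et al., 2026). Thresholds are known for submatrices (Butucea and Ingster, 2013), sparse principal components (Berthet and Rigollet, 2013) and sparse matrices (Cai and Wu, 2020). The closest work is that of Elimelech and Huleihel (2025), on an arbitrary unweighted graph planted in an Erdős–Rényi graph. They identify the number of edges, the maximum degree and the maximum subgraph density as the relevant quantities. Their characterization covers all graphs when the edge probabilities are constant, but they note that their bounds are not tight in general. Weak signals, which are the ones that produce long delays, lie outside that regime. Yu et al. (2024) treat arbitrary unweighted graphs for tests of constant polynomial degree. For a general set of Gaussian mean shifts, Abdalla et al. (2026) give a lower bound in terms of the sub-exponential norm of the overlap between two random shifts. They leave the geometric description of this quantity open.

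This paper answers both questions, up to one logarithmic factor in the squared size of the change. The change may have arbitrary real weights and may evolve arbitrarily in time. We define an index $\rho$ as the maximum of five explicit terms. Three concern degrees, one concerns the edges inside a set of nodes, and one concerns co-degrees, which measure how similarly two nodes alter their links. Under well-conditioned stationary Gaussian noise, detection is impossible while $\rho$ is small, and possible once $\rho$ is logarithmically large and enough pre-change data are available (Theorems 1 and 2). None of the five terms can be dropped, and no further summary can gain more than that logarithm. To our knowledge, bounds of this precision were not available for all patterns, even for a single weighted graph that does not vary in time.

The main step is Theorem 3, which bounds every moment of the overlap between a pattern and its random relabelling. The usual approach counts common subgraphs, which does not capture cancellation between signs. We instead integrate out one endpoint of each edge. What remains is the square root of the overlap of a new pattern, made of co-degrees. We show that this pattern satisfies the original hypotheses on half as many nodes. The square root then keeps the constants bounded through the induction.

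For abrupt changes we also treat unknown signs and unknown shapes. In particular, one inexpensive procedure, which knows nothing about the shape, is optimal up to a logarithm for every change initiated by a bounded number of nodes.

Section 2 presents the model, the algorithm and the guarantees. Section 3 evaluates the index in several scenarios. Section 4 concludes, and Section 5 contains the proofs.

## 2 Online detection of a change of arbitrary shape

### 2.1 Description of a network and its change

We observe symmetric $N\times N$ matrices $E_1,E_2,\ldots$ with zero diagonal, where $N\ge4$. For a permutation $\pi$ of $[N]=\{1,\ldots,N\}$, define the relabelled matrix $\pi D$ by $(\pi D)_{\pi(i)\pi(j)}=D_{ij}$. The model is

$$
E_t=\begin{cases}\mu+W_t, & t\le\tau,\\ \mu+\pi D^{(t-\tau)}+W_t, & t>\tau,\end{cases}\tag{1}
$$

with centred noise $W_t$. The baseline $\mu$, the change point $\tau$ and the labelling $\pi$ are unknown. The *path* $D^{(1)},D^{(2)},\ldots$ is any sequence of symmetric matrices with zero diagonal. The change is *abrupt* if $D^{(r)}=D$ for all $r$.

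An *array* $B=(B^{(1)},\ldots,B^{(n)})$ is a list of matrices of equal size, called layers. Equivalently, it is a matrix with entries $B_{ij}\in\mathbb R^n$. Relabelling, transposition and multiplication by a matrix act layer by layer. We write $B_{IJ}$ for the sub-array with rows $I$ and columns $J$, and $B_{\cdot S}$ when all rows are kept. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean inner product and norm over all coordinates, and $\|\cdot\|_{\rm op}$ is the operator norm. We also put

$$
\|B\|_4^2:=\Big\|\sum_r B^{(r)}B^{(r)\top}\Big\|.
$$

Thus $\|B\|_4$ is the Schatten 4-norm of the *unfolding* of $B$, the matrix obtained by placing the layers side by side. It is at most $\|B\|$ and does not increase when rows or columns are deleted. Throughout, $C$ is a universal constant that may change between occurrences.

Let $\Delta$ be a symmetric $N\times N$ array with zero diagonal, and let $d=\Delta\mathbf 1$ be its $N\times1$ array of degrees. Define

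$$
\rho_1=\frac{\|\sum_i d_i\|^2}{N^2},\qquad \rho_2=\frac{\|d\|_4^2}{N^{3/2}},\qquad \rho_3=\max_i\frac{\|d_i\|^2}{N},
$$

$$
\rho_4=\max_{S\ne\emptyset}\frac{\|\Delta_{SS}\|^2}{|S|},\qquad \rho_5=\max_{S\neq\emptyset}\frac{\|\Delta_{\cdot S}\|_4^2}{\sqrt{N|S|}},\qquad \rho(\Delta):=\max_{1\le j\le5}\rho_j .\tag{2}
$$

The first three terms measure the change in the total weight, in the degree vector and in a single degree. The fourth measures the change in the edges inside a set. For a single matrix $D$, the numerator of the fifth is $\|(D^2)_{SS}\|$, and $(D^2)_{ij}=\sum_lD_{il}D_{jl}$ is the *co-degree* of $i$ and $j$.

We apply (2) to $\Delta^{[n]}:=(D^{(1)},\ldots,D^{(n)})$. For an abrupt change, $\rho(\Delta^{[n]})=n\rho(D)$.

The upper bounds use the first of the following conditions, and the lower bounds use the second.

**(N)** $W_t=\sum_{\ell\ge0}\Theta_\ell\,\xi_{t-\ell}$. The vectors $(\xi_t)_{t\in\mathbb Z}$ are i.i.d. and have independent centred coordinates of sub-Gaussian norm at most one. The linear maps $\Theta_\ell$ satisfy $\sum_\ell\|\Theta_\ell\|_{\rm op}\le\sigma$.

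**(G)** The variables $(W_{t,ij})_{i<j,\,t\ge1}$ are jointly Gaussian, and every finite collection of them has covariance matrix at least $vI$, where $v>0$.

Both allow spatial and temporal dependence. Independent $N(0,v)$ edge noise satisfies both with $\sigma^2\le Cv$.

A stopping rule $\hat\tau$, possibly randomized, has *level* $\alpha\in(0,1/2]$ if $\mathbb P(\hat\tau<\infty)\le\alpha$ when there is no change. It *detects the change within $n$ steps* if $\mathbb P(\tau<\hat\tau\le\tau+n)\ge1-\alpha$.

### 2.2 Algorithm for change detection

A *template of weight* $w\in\mathbb N$ is a positive semidefinite quadratic form $K(Y)=\langle Y,KY\rangle$ on $N\times N$ arrays whose matrix satisfies

$$
\|K\|^2\le1/w,\qquad \|K\|_{\rm op}\le1/w .
$$

A *dictionary* specifies, for each $n$, a finite set $\mathcal K_n$ of templates on arrays with $n$ layers, with at most $N^{6w}$ templates of weight $w$. Let $Y^{t,n}$ be the array with layers $E_{t-n+r}-E_{t-2n+r}$ for $r\in[n]$. Put

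$$
\lambda_t:=C_0\,\sigma^2\log(Nt/\alpha),
$$

where $C_0$ is a sufficiently large universal constant.

> **Algorithm 1: Template scan**
>
> **Input:** $E_1,E_2,\ldots$, a dictionary $(\mathcal K_n)$, and thresholds $(\lambda_t)$.
>
> Set $t\leftarrow2$.
>
> **repeat:** set $t\leftarrow t+1$ and, for all $n\le t/3$ and $K\in\mathcal K_n$, compute
> $$T_{t,n}(K)\leftarrow K(Y^{t,n})-K(Y^{t-n,n})$$
> **until** some $T_{t,n}(K)>\lambda_t$.
>
> **Output:** $\hat\tau=t$.

Differencing within $Y^{t,n}$ removes the baseline. Subtracting $K(Y^{t-n,n})$ removes the expected contribution of the noise. The algorithm therefore needs no information about the noise beyond $\sigma$.

We now build the *dictionary of a path*. Write $\Delta=\Delta^{[n]}$. For a linear map $\Pi$ with $\|\Pi\|_{\rm op}\le1$ and $X:=\Pi\Delta\ne0$, consider

$$
K_{\rm m}(Y)=\frac{\langle\Pi Y,X\rangle^2}{w\|X\|^2},\qquad K_{\rm g}(Y)=\frac{\|(\Pi Y)X^\top\|^2}{\sqrt{Nw}\,\|X\|_4^2}.\tag{3}
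$$

In the second form, $\Pi Y$ is unfolded into a matrix with $N$ rows. We make the following five choices, where $i$ and $S$ attain the relevant maxima in (2). Choices with $X=0$ are omitted.

| Term | Form | $\Pi Y$ | $w$ |
|---|---|---|---|
| $\rho_1$ | $K_{\rm m}$ | $N^{-1}\mathbf 1^\top Y\mathbf 1$ | $1$ |
| $\rho_2$ | $K_{\rm g}$ | $N^{-1/2}Y\mathbf 1$ | $1$ |
| $\rho_3$ | $K_{\rm m}$ | $N^{-1/2}(Y\mathbf 1)_i$ | $1$ |
| $\rho_4$ | $K_{\rm m}$ | $Y_{SS}$ | $\lvert S\rvert$ |
| $\rho_5$ | $K_{\rm g}$ | $Y_{\cdot S}$ | $\lvert S\rvert$ |

The set $\mathcal K_n$ consists of all relabellings of these forms. It is unchanged if the path is multiplied by a nonzero constant, so the overall size of the change need not be known.

### 2.3 Theoretical guarantees

The first result says that a logarithmically large index suffices.

**Theorem 1.** *Assume (N). Algorithm 1 with the dictionary of the path has level $\alpha$. If $\tau\ge2n$ and*

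$$
\rho(\Delta^{[n]})\ge5\lambda_{2\tau},
$$

*then it detects the change within $n$ steps, for every $\mu$ and $\pi$.*

Our main result is the converse. It holds for each path separately.

**Theorem 2.** *Assume (G). Let $\hat\tau$ be any rule of level $\alpha$, which may depend on $\mu$, $\tau$, the path and the law of the noise. For every path, every $\tau\ge0$ and every $n\ge1$,*

$$
\frac1{N!}\sum_\pi\mathbb P_\pi(\hat\tau\le\tau+n)\le\alpha+C\sqrt{\rho(\Delta^{[n]})/v}.
$$

For an abrupt change, let $n^*$ be the smallest $n$ such that some rule of level $\alpha\le1/4$ detects the change within $n$ steps for all $\pi$. Under (N) and (G), the two theorems give

$$
\frac{v}{C\rho(D)}\;\le\; n^*\;\le\;\Big\lceil\frac{C\sigma^2\log(N\tau/\alpha)}{\rho(D)}\Big\rceil,\tag{4}
$$

provided that $\tau$ is at least twice the right-hand side.

The factor $\log N$ between the two sides cannot be removed for this index. For a change in a single edge, the expression under the square root in Lemma 9 below equals $(e^{n\rho(D)/v}-1)/\binom N2$, so the logarithm is needed. For a common shift of all edges, monitoring the total weight is a univariate problem and no $\log N$ arises.

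Theorem 2 follows from the next inequality. Its constant depends neither on the number of nodes nor on the number of layers.

**Theorem 3.** *Let $\Delta$ be a symmetric $N\times N$ array with zero diagonal, and let $\pi$ be a uniform random permutation. For all $q\ge1$,*

$$
\|\langle\Delta,\pi\Delta\rangle\|_{L_q}\le Cq\,\rho(\Delta).
$$

*Consequently, $\mathbb E e^{\theta\langle\Delta,\pi\Delta\rangle}\le1+C\theta\rho(\Delta)$ whenever $\theta\ge0$ and $\theta\rho(\Delta)\le1/C$.*

When all shifts have the same sign, two of the five terms are redundant.

**Proposition 4.** *If all layers of $\Delta$ have nonnegative entries, then $\rho(\Delta)\le4\max(\rho_1,\rho_3,\rho_4)$.*

For an unweighted graph, these three terms correspond to the three quantities of Elimelech and Huleihel (2025). With mixed signs, co-degrees can dominate. Scans of Gram matrices are familiar from Berthet and Rigollet (2013) and Cai and Wu (2020). Theorem 2 shows that, once they are added, the list is complete.

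The scans for $\rho_4$ and $\rho_5$ may involve exponentially many templates. Polynomial time is not expected to suffice in general, in view of the computational barrier for submatrix detection (Ma and Wu, 2015).

### 2.4 Extensions to unknown signs, unknown shapes and binary edges

In this subsection the change is abrupt. A template $K$ on matrices gives a template of the same weight on $n$ layers, namely $Y\mapsto K(n^{-1/2}\sum_rY^{(r)})$. Its value at $\Delta^{[n]}$ is $nK(D)$. It is therefore enough to specify templates on matrices.

Suppose first that only the magnitudes $|D_{ij}|$ are known, as in the random-sign scenarios of Chen, Okhrin and Wang (2021). Call $D'$ a *signing* of $D$ if it is symmetric and $|D'_{ij}|=|(\pi D)_{ij}|$ for some $\pi$ and all $i,j$. Define

$$
\rho^\pm(D):=\max\Big\{\frac{\|D\|^2}{N},\ \max_i\frac{\|D_{\cdot i}\|^2}{\sqrt N},\ \max_{S\ne\emptyset}\Big(\frac1{|S|}\sum_{i,j\in S}D_{ij}^4\Big)^{1/2}\Big\}.
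$$

**Theorem 5.** *Under (N), there is a dictionary depending only on the magnitudes such that Algorithm 1 has level $\alpha$ and detects every signing of $D$ within $n$ steps, whenever $\tau\ge2n$ and $n\rho^\pm(D)\ge5\lambda_{2\tau}$. Under (G), for every rule of level $\alpha$ and all $\tau,n$, some signing satisfies*

$$
\mathbb P(\hat\tau\le\tau+n)\le\alpha+Cn\rho^\pm(D)/v .
$$

Suppose next that nothing is known about $D$. The *basic dictionary* consists of the following templates of weight one, for all $i$ and $j$:

$$
Y_{ij}^2,\qquad\frac{\|Y_{\cdot i}\|^2}{\sqrt N},\qquad\frac{\|Y\|^2}{N},\qquad\frac{(Y\mathbf 1)_i^2}{N},\qquad\frac{\|Y\mathbf 1\|^2}{N^{3/2}},\qquad\frac{(\mathbf 1^\top Y\mathbf 1)^2}{N^2}.\tag{5}
$$

Let $\kappa(D)$ be the least integer such that each changed edge can be assigned to one of its endpoints, with no node receiving more than $\kappa(D)$ edges. If all changed edges touch a set of $k$ nodes, then $\kappa(D)\le k$. Let $\mathrm{rk}(D)$ be the least rank of a matrix that agrees with $D$ off the diagonal.

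**Theorem 6.** *In (a) and (b), assume (N), $D\ne0$ and $\tau\ge2n$. In both cases Algorithm 1 has level $\alpha$.*

*(a) With the basic dictionary, it detects the change within $n$ steps if $n\rho(D)\ge C\kappa(D)\lambda_{2\tau}$.*

*(b) There is a dictionary depending only on $N$ with which it detects the change within $n$ steps if*

$$
n\rho(D)\ge C\min\{\kappa(D),\,\mathrm{rk}(D),\,N^{1/3}\}\,\lambda_{2\tau}.
$$

*(c) Assume (G). For every rule of level $\alpha$, all $\tau,n$ and every $\varepsilon\in(0,1)$, there is a change $D$ with $n\rho(D)\ge\varepsilon vN^{1/3}/C$ and $\mathbb P(\hat\tau\le\tau+n)\le\alpha+\varepsilon$.*

Up to the logarithm and the ratio $\sigma^2/v$, an unknown shape thus costs a factor $N^{1/3}$ in the worst case. It costs nothing when $\kappa(D)$ or $\mathrm{rk}(D)$ is bounded. If $n$ is restricted to powers of two, the basic dictionary takes $O(N^2\log t)$ operations per step from stored cumulative sums.

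Finally, the variance of a bounded edge weight may change with its mean, which violates (N). Following the idea of Chen and Qin (2010), we then multiply independent contrasts. For $n\le t/4$ and a template $K$ on matrices, replace the statistic in Algorithm 1 by

$$
T_{t,n}(K)=\langle\bar Y_{t,n},K\bar Y_{t-n,n}\rangle,\qquad \bar Y_{t,n}=n^{-1/2}\sum_{r=0}^{n-1}(E_{t-r}-E_{t-r-2n}).\tag{6}
$$

**Theorem 7.** *Let the change be abrupt. In place of (N) and (G), let the edge weights lie in $[0,1]$ and be independent over edges and time.*

*(a) With (6) and $\sigma=1$, the guarantees for Algorithm 1 in Theorems 1, 5 and 6 hold, with detection within $2n$ steps.*

*(b) Suppose that the edges are Bernoulli, that $\mu_{ij}(1-\mu_{ij})\ge v$ for $i\neq j$, and that all candidate post-change means lie in $[0,1]$. Then the lower bounds of Theorems 2 and 5 hold.*

The two parts match up to the logarithm when the baseline probabilities are bounded away from zero and one.

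## 3 Worked scenarios

Here $c$ is the size of an edge shift, and $x$ is a vector of signs whose sum is $0$ or $\pm1$. For abrupt changes, (4) converts each index into a delay.

### 3.1 Node-initiated and edge-initiated changes

In scenario (S1) of Chen, Okhrin and Wang (2021), all edges among $k\ge2$ nodes shift by $c$. Proposition 4 gives $\rho\asymp c^2(k+k^4/N^2)$, in agreement with the submatrix threshold of Butucea and Ingster (2013). In their scenario (S2) the signs are unknown, and $\rho^\pm\asymp c^2(\sqrt k+k^2/N)$. In (S4), the edges between $k$ nodes and $k_e\ge k$ nodes shift with unknown signs, and

$$
\rho^\pm\asymp c^2\big(\sqrt k+k_e/\sqrt N+kk_e/N\big).
$$

Co-degrees capture herding. Suppose that $k\le\sqrt N$ nodes each shift their edge to every outside node $j$ by the same amount $cx_j$. Then $\rho\asymp\rho_5\asymp c^2\sqrt{kN}$. The same magnitudes with unknown signs give only $\rho^\pm\asymp c^2\sqrt N$.

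### 3.2 Gradual and spreading changes

For a linear drift $D^{(r)}=rD$, we have $\rho(\Delta^{[n]})\asymp n^3\rho(D)$. Suppose instead that a group gains one member per period, so that $D^{(r)}$ equals $c$ on the edges among its first $r$ members. Proposition 4 gives

$$
\rho(\Delta^{[n]})\asymp c^2(n^2+n^5/N^2),\qquad 2\le n\le N.
$$

The edge term dominates until the group has about $N^{2/3}$ members. After that, the total weight dominates.

### 3.3 Comparison between degrees, edges and co-degrees

In each row below, one term exceeds the other four by a factor of order at least $\sqrt N$. Hence no term of (2) can be omitted.

| Abrupt change | Dominant term | Order of $\rho(D)/c^2$ |
|---|---|---|
| All edges shift by $c$ | $\rho_1$ | $N^2$ |
| Edge $ij$ shifts by $c(x_i+x_j)$ | $\rho_2$ | $N^{3/2}$ |
| All edges of one node shift by $c$ | $\rho_3$ | $N$ |
| One edge shifts by $c$ | $\rho_4$ | $1$ |
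| The edges of one node shift by $cx_j$ | $\rho_5$ | $N^{1/2}$ |

The last row shows the cancellation that hampers degree-based monitoring. With unit noise variance, the edge-based delay bound of Chen, Okhrin and Wang (2021) is here of order $\sqrt\tau/|c|$ up to logarithms, and it is never below order $c^{-2}$ where it applies. For independent edges, the basic dictionary attains order $1+c^{-2}N^{-1/2}\log(N\tau/\alpha)$. Their guarantee does allow arbitrary spatial correlation, whereas ours deteriorates as $\sigma$ grows.

## 4 Conclusion

Under well-conditioned stationary Gaussian noise, five explicit quantities determine when a network change known up to relabelling becomes detectable, to within one logarithmic factor in its squared size. Degrees and edges suffice when all shifts have the same sign. Mixed signs require co-degrees as well, and nothing further.

We have not determined the logarithmic factor for each individual shape, nor the best delay attainable in polynomial time. For sparse binary networks and strongly correlated noise, our upper and lower bounds need not match.

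## 5 Proofs of the theoretical results

We begin with a guarantee that holds for every dictionary.

**Lemma 8.** *Under (N), Algorithm 1 has level $\alpha$. If $\tau\ge2n$ and $K(\pi\Delta^{[n]})\ge5\lambda_{2\tau}$ for some $K\in\mathcal K_n$, then it detects the change within $n$ steps.*

*Proof.* Let $Z^{t,n}$ be $Y^{t,n}$ with $E$ replaced by $W$. By Young's inequality, it is a linear image of $(\xi_t)$ under a map of norm at most $2\sigma$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives, for $z>0$,

$$
\mathbb P\Big(|K(Z^{t,n})-\mathbb EK(Z^{t,n})|>C\sigma^2\big(\|K\|\sqrt z+\|K\|_{\rm op}z\big)\Big)\le2e^{-z}.
$$

Infinite filters are covered by truncation and passage to the limit. For a template of weight $w$, take $z=10w\log(Nt/\alpha)$. The deviation is then at most $\lambda_t/2$. By stationarity, $Z^{t-n,n}$ has the same law as $Z^{t,n}$. Hence the event

$$
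\Omega:=\big\{|K(Z^{t,n})-K(Z^{t-n,n})|\le\lambda_t\ \text{ for all } t\ge3,\ n\le t/3,\ K\in\mathcal K_n\big\}
$$

satisfies

$$
\mathbb P(\Omega^{\rm c})\le\sum_{t\ge3}t\sum_{w\ge1}4N^{6w}\Big(\frac{\alpha}{Nt}\Big)^{10w}\le\frac\alpha2.
$$

On $\Omega$ there is no alarm at any time $t\le\tau$. This proves the first claim.

Now let $t=\tau+n$, $\Delta'=\pi\Delta^{[n]}$ and $\eta=K(\Delta')\ge5\lambda_t$. Then $Y^{t,n}=\Delta'+Z^{t,n}$ and $Y^{t-n,n}=Z^{t-n,n}$. Since $\|K\Delta'\|^2\le\eta$, the variable $\langle K\Delta',Z^{t,n}\rangle$ has sub-Gaussian norm at most $C\sigma\sqrt\eta$. Its absolute value is therefore at most $\frac12\sqrt{\eta\lambda_t}$ with probability at least $1-\alpha/2$. On this event and $\Omega$,

$$
T_{t,n}(K)\ge\eta-\sqrt{\eta\lambda_t}-\lambda_t>\lambda_t.\qquad\square
$$

*Proof of Theorem 1.* The form $K_{\rm m}$ has rank one and norm at most $1/w$. As a function of $\Pi Y$, the form $K_{\rm g}$ has matrix

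$$
\frac{I_N\otimes X^\top X}{\sqrt{Nw}\,\|X^\top X\|}.
$$

Its Euclidean norm is $w^{-1/2}$, and its operator norm is at most $(Nw)^{-1/2}\le1/w$. Composition with $\Pi$ increases neither norm, so both forms are templates.

The form $K_{\rm g}$ is invariant under permutations of the rows of $\Pi Y$. A relabelling of any of the five templates is therefore determined by the images of $i$ or of the elements of $S$. Each has at most $N^w$ relabellings, so they form a dictionary.

Finally, $K_{\rm m}(\Delta)=\|X\|^2/w$ and $K_{\rm g}(\Delta)=\|X\|_4^2/\sqrt{Nw}$. The five values are exactly $\rho_1,\ldots,\rho_5$, and Lemma 8 applies. $\square$

The lower bounds use the second moment method (Ingster and Suslina, 2003) in the following form.

**Lemma 9.** *Assume (G), or the Bernoulli model of Theorem 7(b). Let the first $n$ post-change shifts form a random array $\Delta$ with finitely many values, independent of the noise-generating randomness. Let $\Delta'$ be an independent copy. Every rule of level $\alpha$ satisfies*

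$$
\mathbb E\,\mathbb P_\Delta(\hat\tau\le\tau+n)\le\alpha+\tfrac12\sqrt{\mathbb Ee^{\langle\Delta,\Delta'\rangle/(2v)}-1}.
$$

*Proof.* We bound the total variation distance between the laws of the first $\tau+n$ observations under the mixture and under no change. This distance is at most $\frac12\sqrt{\chi^2}$, where $\chi^2$ is the chi-square divergence. Let $y,y'$ collect the coordinates of $\Delta,\Delta'$ above the diagonal, so that $\langle y,y'\rangle=\langle\Delta,\Delta'\rangle/2$.

Under (G), the noise is the sum of i.i.d. $N(0,v)$ variables and an independent Gaussian vector. Removing the latter can only increase the distance. After its removal, $1+\chi^2=\mathbb Ee^{\langle y,y'\rangle/v}$.

In the Bernoulli model, let $v_e\ge v$ be the pre-change variance of coordinate $e$, and put $\Lambda=\mathrm{diag}(v_e^{-1/2})$. Then

$$
1+\chi^2=\mathbb E\prod_e(1+y_ey'_e/v_e)\le\mathbb Ee^{\langle\Lambda y,\Lambda y'\rangle}.
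$$

Here each factor is nonnegative, being the expectation of a product of two likelihood ratios. For each integer $q\ge1$,

$$
\mathbb E\langle\Lambda y,\Lambda y'\rangle^q=\|\Lambda^{\otimes q}\,\mathbb Ey^{\otimes q}\|^2\le v^{-q}\,\mathbb E\langle y,y'\rangle^q .
$$

Summing the exponential series completes the proof. $\square$

*Proof of Theorem 2.* Apply Lemma 9 to a uniform relabelling of $\Delta^{[n]}$. The overlap of two independent relabellings has the law of $\langle\Delta^{[n]},\pi\Delta^{[n]}\rangle$. If $\rho(\Delta^{[n]})/v$ is below a small universal constant, the claim follows from Theorem 3 with $\theta=1/(2v)$. Otherwise it is trivial for large enough $C$. $\square$

Theorem 3 needs three lemmas and Bernstein's inequality for permuted sums (Bercu et al., 2015, Theorem 4.3). In moment form, that inequality states that for a real $m\times m$ matrix $a$, a uniform permutation $\pi$ of $[m]$ and $q\ge2$,

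$$
\Big\|\sum_ia_{i\pi(i)}\Big\|_{L_q}\le\frac1m\Big|\sum_{i,j}a_{ij}\Big|+C\sqrt{q/m}\,\|a\|+Cq\max_{i,j}|a_{ij}|.\tag{7}
$$

If $P$ is a uniform *signed* permutation matrix, then

$$
\|\langle P,a\rangle\|_{L_q}\le C\sqrt{q/m}\,\|a\|+Cq\max_{i,j}|a_{ij}|.\tag{8}
$$

To see this, apply (7) conditionally on the row signs $\epsilon_i$. The first term becomes $|\sum_i\epsilon_i(a\mathbf 1)_i|/m$. By Khintchine's inequality, its $L_q$ norm is at most $\sqrt q\,\|a\mathbf 1\|/m\le\sqrt{q/m}\,\|a\|$.

Fix an even integer $q$. For a finite group acting orthogonally on a Euclidean space, and a uniform element $g$ of the group, define

$$
\nu(A):=\|\langle A,gA\rangle\|_{L_q}^{1/2}.
$$

The next lemma uses the standard description of such moments by invariant tensors; see, for example, Barvinok (2002).

**Lemma 10.** *The function $\nu$ is a seminorm. It does not decrease when the group is replaced by a subgroup. If a linear map $L$ intertwines two orthogonal actions of the group, then $\nu(LA)\le\|L\|_{\rm op}\,\nu(A)$.*

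*Proof.* The tensor $\Phi(A):=\mathbb E(gA)^{\otimes q}$ is the orthogonal projection of $A^{\otimes q}$ onto the invariant tensors. Hence

$$
\mathbb E\langle A,gB\rangle^q=\langle\Phi(A),\Phi(B)\rangle,\qquad \nu(A)=\|\Phi(A)\|^{1/q}.
$$

By Cauchy–Schwarz, $\|\langle A,gB\rangle\|_{L_q}\le\nu(A)\nu(B)$. Expanding $\langle A+B,g(A+B)\rangle$ gives the triangle inequality. A subgroup has a larger space of invariant tensors, which gives the second claim. The third follows from $\Phi(LA)=L^{\otimes q}\Phi(A)$. $\square$

The second lemma splits an array into two parts with short rows, while keeping their co-degrees under control. It combines smallest-last ordering (Matula and Beck, 1983) with Macaev's theorem that triangular truncation is bounded in the Schatten 4-norm (see Gohberg and Krein, 1970). We include the classical trace argument for the latter.

**Lemma 11.** *Let $B$ be an array with $\|B_{IJ}\|^2\le|I|+|J|$ for all row sets $I$ and column sets $J$. Then $B=F+\tilde F^\top$, where every row of $F$ and of $\tilde F$ has squared norm at most $2$, and for all $S$,*

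$$
\|F_{\cdot S}\|_4\le3\|B_{\cdot S}\|_4,\qquad\|\tilde F_{\cdot S}\|_4\le3\|(B^\top)_{\cdot S}\|_4 .
$$

*Proof.* The squared norms of the $|I|+|J|$ rows and columns of $B_{IJ}$ sum to $2\|B_{IJ}\|^2$, so one of them is at most $2$. Starting from $B$, delete such a row or column repeatedly until none remains. Put $F_{ij}=B_{ij}$ if row $i$ is deleted before column $j$, and $F_{ij}=0$ otherwise. Let $\tilde F=(B-F)^\top$. The bounds on the rows hold by construction.

Let $X$ be the unfolding of $B_{\cdot S}$, and let $H$ be the symmetric matrix with off-diagonal blocks $X,X^\top$ and zero diagonal blocks. Then $\|H\|_4=2^{1/4}\|X\|_4$. Order the indices of $H$ by deletion time, breaking ties between layers arbitrarily. Let $H_+$ be the strictly upper triangular part of $H$ in this order. The unfolding of $F_{\cdot S}$ is a submatrix of $H_+$.

Put $M=H_+-H_+^\top$. The matrices $H+M=2H_+$ and $H-M=2H_+^\top$ are nilpotent, so

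$$
0=\tfrac12\operatorname{tr}\{(H+M)^4+(H-M)^4\}=\|H\|_4^4+\|M\|_4^4+4\operatorname{tr}(H^2M^2)+2\operatorname{tr}(HMHM).
$$

Hölder's inequality for Schatten norms gives $\|M\|_4^4\le6\|H\|_4^2\|M\|_4^2$. Therefore

$$
\|F_{\cdot S}\|_4\le\|H_+\|_4\le\tfrac12(1+\sqrt6)\,2^{1/4}\|X\|_4\le3\|X\|_4.
$$

Exchanging rows and columns gives the bound for $\tilde F$. $\square$

For $m\times m$ arrays we use two versions of $\nu$. The seminorm $\nu_2$ corresponds to the action $B\mapsto PBQ^\top$ of two independent signed permutations. The seminorm $\nu_1$ corresponds to the action $B\mapsto QBQ^\top$ of a single one. With maxima over nonempty sets, define

$$
\beta(B):=\max\Big\{\max_{I,J}\frac{\|B_{IJ}\|^2}{|I|+|J|},\ \max_S\frac{\|B_{\cdot S}\|_4^2}{\sqrt{m|S|}},\ \max_S\frac{\|(B^\top)_{\cdot S}\|_4^2}{\sqrt{m|S|}}\Big\}.
$$

The third lemma is the core of the argument.

**Lemma 12.** *Every square array satisfies $\nu_2(B)^2\le Cq\,\beta(B)$.*

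*Proof.* Let $\Gamma_m$ be the supremum of $\nu_2(B)^2/(q\beta(B))$ over nonzero $m\times m$ arrays with any number of layers. Since $\nu_2(B)^2\le\|B\|^2\le2m\beta(B)$, we have $\Gamma_m\le m$. We show that for $m\ge2$ and $m'=\lfloor m/2\rfloor$,

$$
\Gamma_m\le C_1\big(1+\sqrt{\Gamma_{m'}}\big),\tag{9}
$$

with a universal $C_1\ge1$. Induction then gives $\Gamma_m\le4C_1^2$ for all $m$.

Let $\beta(B)=1$, and write $B=F+\tilde F^\top$ as in Lemma 11. The seminorm $\nu_2$ is invariant under transposition, and $F$ and $\tilde F$ satisfy the same bounds. It thus suffices to bound $\nu_2(F)$. Define a linear map on $m\times m$ matrices, and its adjoint, by

$$
\Psi(X)=\sum_rF^{(r)}XF^{(r)\top},\qquad\Psi^*(X)=\sum_rF^{(r)\top}XF^{(r)} .
$$

Let $R_S$ be the coordinate projection onto $S$. Lemma 11 gives $\|F\|^2\le2m$ and

$$
\|\Psi^*(X)\|\le2m\|X\|,\qquad\|\Psi(R_S)\|=\|F_{\cdot S}\|_4^2\le9\sqrt{m|S|}.\tag{10}
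$$

*Step 1: integrating out the rows.* We have $\langle F,PFQ^\top\rangle=\langle P,\Psi(Q)\rangle$. By Cauchy–Schwarz and the bound on the rows of $F$, each entry of $\Psi(Q)$ is at most $2$ in absolute value.

Let $G$ be the $m\times m$ array with layers $G^{(r,r')}=F^{(r)\top}F^{(r')}$, indexed by pairs of layers of $F$. Expanding the square gives

$$
\|\Psi(Q)\|^2=\sum_{r,r'}\operatorname{tr}\big(G^{(r,r')\top}QG^{(r,r')}Q^\top\big)=\langle G,QGQ^\top\rangle .
$$

The $L_q$ norm of $\|\Psi(Q)\|$ is at most its $L_{2q}$ norm, which equals $\nu_1(G)$. Applying (8) conditionally on $Q$, we obtain

$$
\nu_2(F)^2\le Cq+C\sqrt{q/m}\;\nu_1(G).\tag{11}
$$

*Step 2: the new array inherits the hypotheses.* By (10), for all $I,J,S$,

$$
\|G_{IJ}\|^2=\langle\Psi(R_I),\Psi(R_J)\rangle\le81m\sqrt{|I||J|},\tag{12}
$$

$$
\|G_{\cdot S}\|_4^2=\|\Psi^*(\Psi(R_S))\|\le18m\sqrt{m|S|}.\tag{13}
$$

The layers of $G^\top$ are those of $G$ in another order, so (13) also holds for $G^\top$. Since $m\le3m'$, every $m'\times m'$ sub-array of $G$ satisfies $\beta(G_{IJ})\le Cm$.

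*Step 3: the diagonal of $G$.* Let $G^{\rm d}$ agree with $G$ at the entries $G_{jj}$ and vanish elsewhere. Signs cancel on the diagonal, so $\langle G^{\rm d},QG^{\rm d}Q^\top\rangle$ is a permuted sum with coefficients $a_{jl}=\langle G_{jj},G_{ll}\rangle$.

As a matrix indexed by $(r,r')$, the entry $G_{jj}$ is positive semidefinite with trace $\|F_{\cdot j}\|^2$. Together with (12), this gives

$$
0\le a_{jl}\le81m,\qquad\sum_{j,l}a_{jl}=\Big\|\sum_jG_{jj}\Big\|^2\le\|F\|^4\le4m^2.
$$

Hence $\|a\|^2\le324m^3$, and (7) yields $\nu_1(G^{\rm d})^2\le Cqm$.

*Step 4: the rest of $G$.* We decouple by random splitting (see Vershynin, 2018, Section 6.1). Let $(I,J)$ be a uniform pair of disjoint subsets of $[m]$, each of size $m'$. Then

$$
\mathbb E\,R_IGR_J=\frac{m'^2}{m(m-1)}\,(G-G^{\rm d}),
$$

and the coefficient is at least $1/6$. The signed permutations that preserve $I$ and $J$ act on $G_{IJ}$ by independent signed permutations of its rows and columns. Lemma 10 and Step 2 therefore give

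$$
\nu_1(G-G^{\rm d})\le6\max_{I,J}\nu_1(R_IGR_J)\le6\max_{I,J}\nu_2(G_{IJ})\le C\sqrt{qm\,\Gamma_{m'}} .
$$

Substituting Steps 3 and 4 into (11) gives $\nu_2(F)^2\le Cq(1+\sqrt{\Gamma_{m'}})$. This proves (9). $\square$

It remains to pass from signed permutations to relabellings of the nodes.

*Proof of Theorem 3.* We may assume that $\rho(\Delta)=1$. Let $q$ be even, and let $\nu$ refer to relabelling by the symmetric group.

*The degree part.* Apply (7) with $a_{ij}=\langle d_i,d_j\rangle$. Since $\|a\|=\|d\|_4^2$,

$$
\nu(d)^2\le N\rho_1+C\sqrt q\,N\rho_2+CqN\rho_3\le CqN .
$$

Put

$$
u_i=\frac1{N-2}\Big(d_i-\frac{\sum_jd_j}{2(N-1)}\Big),\qquad\Delta^0_{ij}=\Delta_{ij}-u_i-u_j\quad(i\ne j),\qquad\Delta^0_{ii}=0 .
$$

Then $\sum_{j\ne i}(u_i+u_j)=d_i$, so $\Delta^0$ is symmetric with zero row sums. The map $d\mapsto u$ has norm at most $2/N$, and the map $u\mapsto\Delta-\Delta^0$ has norm at most $2\sqrt N$. Both commute with relabelling. By Lemma 10,

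$$
\nu(\Delta-\Delta^0)\le4N^{-1/2}\nu(d)\le C\sqrt q.\tag{14}
$$

*The centred part.* Let $m=\lfloor N/4\rfloor\ge N/7$. Draw $4m$ distinct nodes $i_b,i'_b,j_b,j'_b$, for $b\in[m]$, uniformly at random. Let $U$ and $V$ be the $N\times m$ matrices with columns $(e_{i_b}-e_{i'_b})/\sqrt2$ and $(e_{j_b}-e_{j'_b})/\sqrt2$, where $e_i$ is a standard basis vector. These columns are orthonormal, sum to zero and have disjoint supports. Hence

$$
B:=U^\top\Delta V=U^\top\Delta^0V .
$$

The array $UBV^\top$ has zero diagonal. For $i\ne j$, its $(i,j)$ entry vanishes unless $i$ belongs to a pair of $U$ and $j$ belongs to a pair of $V$. This event has probability $4m^2/(N(N-1))$. On it, the entry equals

$$
\tfrac14\big(\Delta^0_{ij}-\Delta^0_{i'j}-\Delta^0_{ij'}+\Delta^0_{i'j'}\big),
$$

where the partners $(i',j')$ form a uniform ordered pair of distinct nodes outside $\{i,j\}$. Because the row sums vanish, the conditional expectations are

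$$
\mathbb E\Delta^0_{i'j}=\mathbb E\Delta^0_{ij'}=-\frac{\Delta^0_{ij}}{N-2},\qquad\mathbb E\Delta^0_{i'j'}=\frac{2\Delta^0_{ij}}{(N-2)(N-3)} .
$$

It follows that

$$
\mathbb E\,UBV^\top=\frac{m^2}{N(N-3)}\,\Delta^0,
$$

and the coefficient is at least $1/49$.

Fix the drawn nodes. Consider the relabellings that permute the pairs of $U$ among themselves and the pairs of $V$ among themselves, possibly swapping the two members of any pair. This subgroup sends $UBV^\top$ to $UPBQ^\top V^\top$, where $P$ and $Q$ are independent uniform signed permutations. Lemma 10 gives $\nu(UBV^\top)\le\nu_2(B)$, and hence $\nu(\Delta^0)\le49\max\nu_2(B)$, with the maximum over all draws.

The array $2B$ is a signed sum of four $m\times m$ sub-arrays $\Delta_{IJ}$ with $I\cap J=\emptyset$. For $I'\subseteq I$ and $J'\subseteq J$, the bound $\rho_4\le1$ gives $\|\Delta_{I'J'}\|^2\le|I'|+|J'|$. For $S\subseteq J$, the bound $\rho_5\le1$ gives $\|\Delta_{IS}\|_4^2\le\sqrt{7m|S|}$. By symmetry, the same holds for the transpose. Thus $\beta(\Delta_{IJ})\le\sqrt7$, and Lemma 12 yields $\nu(\Delta^0)\le C\sqrt q$.

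With (14), this proves $\nu(\Delta)^2\le Cq$ for even $q$. Rounding up to an even integer covers all $q\ge1$. The exponential bound follows by summing the exponential series and using $q^q\le e^qq!$. $\square$

*Proof of Proposition 4.* All inner products below are nonnegative. First,

$$
\|d\|_4^4=\sum_{i,j}\langle d_i,d_j\rangle^2\le\max_i\|d_i\|^2\,\Big\|\sum_id_i\Big\|^2,
$$

so $\rho_2\le\sqrt{\rho_1\rho_3}$.

Next fix $S$ with $|S|=s$. Let $x_1,\ldots,x_N$ be the rows of the unfolding of $\Delta_{\cdot S}$, and let $I$ index the $s$ longest rows. The definition of $\rho_4$, applied to $I\cup S$, gives $\sum_{i\in I}\|x_i\|^2\le2s\rho_4$. Hence $\|x_i\|^2\le2\rho_4$ for $i\notin I$. Also, $\|\sum_ix_i\|^2=\sum_{j\in S}\|d_j\|^2\le sN\rho_3$. Therefore

$$
\|\Delta_{\cdot S}\|_4^2=\Big\|\sum_ix_ix_i^\top\Big\|\le2s\rho_4+\Big(\sum_{i,l\notin I}\langle x_i,x_l\rangle^2\Big)^{1/2}\le2s\rho_4+\sqrt{2\rho_4\,sN\rho_3}.
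$$

Dividing by $\sqrt{Ns}$ gives $\rho_5\le2\rho_4+\sqrt{2\rho_3\rho_4}$. $\square$

*Proof of Theorem 5.* We may assume that $D\ne0$. Let $A_{ij}=D_{ij}^2$. Then $\rho^\pm(D)^2=\max\{\rho_1(A),\rho_3(A),\rho_4(A)\}$.

For the upper bound, use the second and third templates in (5), together with all relabellings of

$$
K(Y)=\frac{\sum_{i,j\in S}A_{ij}Y_{ij}^2}{\sqrt s\,\|A_{SS}\|},
$$

where $S$ attains $\rho_4(A)$ and $s=|S|$. We have $\|K\|^2=1/s$. Sets of size two show that $\max A_{ij}^2\le\rho_4(A)=\|A_{SS}\|^2/s$, so $\|K\|_{\rm op}\le1/s$. Thus $K$ has weight $s$, and it has at most $N^s$ relabellings. At any signing of $D$, one of these templates takes a value of at least $\rho^\pm(D)$. Lemma 8 applies.

For the lower bound, relabel $D$ uniformly and give its edges independent uniform signs. Averaging over the signs and using $\cosh z\le e^{z^2/2}$, we get

$$
\mathbb Ee^{\langle\Delta,\Delta'\rangle/(2v)}=\mathbb E\prod_{i<j}\cosh\Big(\frac nv D_{ij}(\pi D)_{ij}\Big)\le\mathbb E\exp\Big(\frac{n^2}{4v^2}\langle A,\pi A\rangle\Big).
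$$

Proposition 4 gives $\rho(A)\le4\rho^\pm(D)^2$. If $n\rho^\pm(D)/v$ is below a small universal constant, Theorem 3 and Lemma 9 give the claim. Otherwise the claim is trivial. $\square$

*Proof of Theorem 6.* By Lemma 8, parts (a) and (b) reduce to comparing $\rho(D)$ with the largest value of a template at $D$. Write $s=|S|$.

(a) Let $\gamma_0$ be the largest value in (5) at $Y=D$, so that $\rho_1,\rho_2,\rho_3\le\gamma_0$. Write $D=F+F^\top$, where $F_{ij}\in\{0,D_{ij}\}$ and each row of $F$ has at most $\kappa=\kappa(D)$ nonzero entries. Then $\rho_4\le2\kappa\gamma_0$.

Cauchy–Schwarz within each row gives $\|F\|_{\rm op}^2\le\kappa\max_j\|F_{\cdot j}\|^2\le\kappa\sqrt N\gamma_0$. Hence

$$
\|F_{\cdot S}\|_4^2\le\sqrt s\,\|F\|_{\rm op}^2\le\kappa\sqrt{Ns}\,\gamma_0,\qquad\|(F^\top)_{\cdot S}\|_4^2\le\|(F^\top)_{\cdot S}\|^2\le\kappa s\gamma_0 .
$$

The triangle inequality gives $\rho_5\le4\kappa\gamma_0$.

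(b) For each nonempty $S$, take a $1/4$-net $\mathcal U_S$ of the unit vectors supported on $S$, with $|\mathcal U_S|\le9^s$. Add to (5) the templates of weight $s$

$$
\frac{\|Y_{SS}\|^2}{s^{3/2}},\qquad\frac{(u^\top Yu)^2}{s},\qquad\frac{\|Yu\|^2}{\sqrt{Ns}},\qquad u\in\mathcal U_S .
$$

There are at most $N^s(1+2\cdot9^s)$ of them for each $s$, so this is a dictionary. Let $\gamma\ge\gamma_0$ be its largest value at $D$. Part (a) gives $\rho(D)\le4\kappa\gamma$. Moreover,

$$
\frac{\|D_{SS}\|^2}{s}\le\gamma\min\Big(\sqrt s,\frac Ns\Big)\le N^{1/3}\gamma,
$$

$$
\frac{\|D_{\cdot S}\|_4^2}{\sqrt{Ns}}\le\frac{\|D_{\cdot S}\|^2}{\sqrt{Ns}}\le\gamma\min\Big(\sqrt s,\sqrt{N/s}\Big)\le N^{1/4}\gamma .
$$

Thus $\rho(D)\le N^{1/3}\gamma$.

For the rank bound, let $J_0$ be a uniform random subset of $[N]$. For any $I,J$, the block $D_{I\cap J_0,\,J\setminus J_0}$ avoids the diagonal, so its rank is at most $\mathrm{rk}(D)$. Hence

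$$
\|D_{IJ}\|^2=4\,\mathbb E\|D_{I\cap J_0,\,J\setminus J_0}\|^2\le4\,\mathrm{rk}(D)\,\|D_{IJ}\|_{\rm op}^2 .
$$

The standard net bounds (Vershynin, 2018, Section 4.4) are $\|D_{SS}\|_{\rm op}\le2\max_u|u^\top Du|$ and $\|D_{\cdot S}\|_{\rm op}\le\frac43\max_u\|Du\|$, with maxima over $\mathcal U_S$. They give $\rho_4,\rho_5\le16\,\mathrm{rk}(D)\gamma$.

(c) Let $D_0$ equal $c$ on all edges among $k=\lceil N^{2/3}\rceil$ nodes, and zero elsewhere. Then $\rho^\pm(D_0)\le Cc^2N^{1/3}$, while every signing $D$ of $D_0$ has $\rho(D)\ge\rho_4(D)=c^2(k-1)$. Take $c^2=\varepsilon v/(C_2nN^{1/3})$ with a large universal constant $C_2$, and apply the lower bound of Theorem 5. $\square$

*Proof of Theorem 7.* For (a), use the templates on matrices constructed above. In the case of Theorem 1, these are the templates (3) for the one-layer array $D$.

The two contrasts in (6) use disjoint sets of times, so their noise parts $Z_1,Z_2$ are independent. Thus $\langle Z_1,KZ_2\rangle$ is a centred quadratic form in independent bounded variables. The Euclidean and operator norms of its matrix are at most $C\|K\|$ and $C\|K\|_{\rm op}$. The union bound in Lemma 8 therefore shows that, with probability at least $1-\alpha/2$, all these forms are at most $\lambda_t$ in absolute value. This controls false alarms.

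At time $t=\tau+2n\le2\tau$, both contrasts have mean $\sqrt n\,D'$, where $D'$ is the actual change. Hence

$$
T_{t,n}(K)=nK(D')+\sqrt n\,\langle KD',Z_1+Z_2\rangle+\langle Z_1,KZ_2\rangle .
$$

The last step of Lemma 8 now applies with $\eta=nK(D')$.

For (b), the proofs of the lower bounds in Theorems 2 and 5 use the noise model only through Lemma 9, which covers Bernoulli edges. $\square$
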